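# A short proof of the monotonicity of the population criterion in the monotone single index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the monotone single index model, Balabdaoui, Durot and Fragneau showed that the profile population least-squares criterion does not increase when the index moves toward its true value along a circular arc. Their proof combines isotonic regression on a finite sample with empirical process theory. We give a proof of a few lines that uses neither. From any fit, an explicit formula produces a fit at the closer index whose error is no larger at any point. The argument needs no assumption on the covariates and no bound on the ridge function, and it also applies to the likelihood criterion. Its case of equality shows that, under the original assumptions, the monotonicity is strict wherever the best fit improves on a constant.

AMS 2000 subject classification: 62G05, 62G08

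Key words and phrases: Least-squares; Monotonicity constraint; Single index model; Sup-min convolution

## 1 Introduction

The monotone single index model links a real response $Y$ to a covariate vector $X\in\mathbb R^d$ through
$$
\mathbb E(Y|X)=\Psi_0(\alpha_0^TX).
$$
The index $\alpha_0$ is an unknown point of the unit sphere $\mathbb S^{d-1}$, and the ridge function $\Psi_0$ is an unknown member of the set $\mathcal M$ of nondecreasing functions from $\mathbb R$ to $\mathbb R$. Both can be estimated by least squares without a tuning parameter, see Balabdaoui et al. (2019) and Balabdaoui and Groeneboom (2021). Up to an additive constant, the population counterpart of the least-squares criterion is
$$
\mathbb M(\alpha,\Psi)=\mathbb E\big[(\Psi_0(\alpha_0^TX)-\Psi(\alpha^TX))^2\big], \tag{1}
$$
and its profile is
$$
\widehat{\mathbb M}(\alpha)=\inf_{\Psi\in\mathcal M}\mathbb M(\alpha,\Psi). \tag{2}
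$$

When the index is restricted to a set that may not contain $\alpha_0$, such as a set of sparse vectors, one needs to know how $\widehat{\mathbb M}$ varies over the whole sphere. The main result of Balabdaoui, Durot and Fragneau (2021), their Theorem 2.5, states that $\widehat{\mathbb M}$ is nonincreasing along every circular arc from $-\alpha_0$ to $\alpha_0$. It assumes that $\Psi_0$ is bounded, that $X$ has a convex support, and that the variables $\alpha^TX$ have uniformly bounded densities.

Their proof, the only one we know of, has two stages. They first establish the result for a finite sample, by tracking the isotonic regression as neighboring projected observations exchange places. They then pass to the limit through a Glivenko–Cantelli property, which they derive from a bracketing entropy bound adapted from Balabdaoui et al. (2019) and a truncation of the covariates.

In this paper, we show that the inequality already holds before expectations are taken. If $\alpha$ lies on the arc between $\beta$ and $\alpha_0$, then for each $\Psi\in\mathcal M$ there is a $\Phi\in\mathcal M$ such that $\Phi(\alpha^Tx)$ lies between $\Psi(\beta^Tx)$ and $\Psi_0(\alpha_0^Tx)$ for every $x$. The theorem follows at once, with all three assumptions removed.

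The function $\Phi$ is a sup-min convolution, which is a classical operation. It was studied for distribution functions by Frank and Schweizer (1979) and, up to a change of sign, it is the level sum of Seeger and Volle (1995). The one geometric fact we use, implication (6) below, also appears in the proof of Lemma 5.2 of Balabdaoui et al. (2021), where it is applied to differences of observations. Our contribution is to combine the two into a pointwise comparison.

The paper is organized as follows. Section 2 states the results, including the strict monotonicity that Balabdaoui et al. (2021) left open. Section 3 gives examples, and Section 4 discusses uniqueness of minimizers. Proofs are in Section 5, where Sections 5.1 and 5.2 contain the entire proof of the main theorem and use no outside result. Appendix A treats the likelihood criterion.

## 2 Main results

### 2.1 The minimization problem

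Let $d\ge2$ and let $\mathbb S^{d-1}$ be the unit sphere of an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$. Fix $\alpha_0\in\mathbb S^{d-1}$, $\Psi_0\in\mathcal M$ and a random vector $X$ in $\mathbb R^d$. Monotone functions are Borel measurable, so (1) and (2) are well defined in $[0,\infty]$.

A plane through the origin and $\alpha_0$ meets the sphere in two arcs joining $-\alpha_0$ to $\alpha_0$. Each such *circular arc* can be written as
$$
\gamma(\theta)=\frac{u(\theta)}{\|u(\theta)\|},\qquad u(\theta)=\alpha_0\cos\theta+e\sin\theta,\qquad \theta\in[0,\pi], \tag{3}
$$
for some vector $e$ that is not collinear with $\alpha_0$. The arc is traveled from $-\alpha_0$ to $\alpha_0$ as $\theta$ decreases from $\pi$ to $0$. We write $\beta\prec\alpha$ if $\beta$ comes before $\alpha$ on some circular arc, that is, if $\alpha=\gamma(\theta)$ and $\beta=\gamma(\varphi)$ with $0\le\theta<\varphi\le\pi$. The endpoints $\alpha=\alpha_0$ and $\beta=-\alpha_0$ are allowed.

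### 2.2 Construction of an intermediate ridge function

Our first result is deterministic.

**Theorem 2.1.** *Let $\beta\prec\alpha$ and $\Psi\in\mathcal M$. For $t\in\mathbb R$, define*
$$
\Phi(t)=\sup_{y\in\mathbb R^d:\ \alpha^Ty\le t}\ \min\{\Psi_0(\alpha_0^Ty),\Psi(\beta^Ty)\}. \tag{4}
$$
*Then $\Phi\in\mathcal M$ and, for all $x\in\mathbb R^d$,*
$$
\min\{\Psi_0(\alpha_0^Tx),\Psi(\beta^Tx)\}\ \le\ \Phi(\alpha^Tx)\ \le\ \max\{\Psi_0(\alpha_0^Tx),\Psi(\beta^Tx)\}. \tag{5}
$$

### 2.3 Minimization with respect to the index

The following consequence is the main theorem. It contains Theorem 2.5 of Balabdaoui et al. (2021).

**Theorem 2.2.** *For every distribution of $X$ and every $\Psi_0\in\mathcal M$, we have $\widehat{\mathbb M}(\alpha)\le\widehat{\mathbb M}(\beta)$ whenever $\beta\prec\alpha$. In other words, $\widehat{\mathbb M}$ is nonincreasing along every circular arc from $-\alpha_0$ to $\alpha_0$.*

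The remaining results are complements. For bounded $\Psi_0$, let $V=\mathrm{Var}(\Psi_0(\alpha_0^TX))$. This is the error of the best constant fit, so $\widehat{\mathbb M}\le V$. The next theorem shows that, under conditions implied by those of Balabdaoui et al. (2021), $V$ is the only level at which $\widehat{\mathbb M}$ can be flat along an arc.

**Theorem 2.3.** *Let $\Psi_0$ be bounded. Suppose that $X$ has a convex support and that $\mathbb P(X\in H)=0$ for every affine hyperplane $H$. If $\beta\prec\alpha$ and $\widehat{\mathbb M}(\beta)<V$, then $\widehat{\mathbb M}(\alpha)<\widehat{\mathbb M}(\beta)$.*

For Gaussian covariates the flat part can be located. This recovers Theorem 2.6 of Balabdaoui et al. (2021) and adds strictness to it.

**Theorem 2.4.** *Let $\Psi_0$ be bounded, and let $X\sim\mathcal N(0,v^2\Sigma)$ with $v>0$ and $\Sigma$ positive definite. Take $\|\alpha\|=(\alpha^T\Sigma\alpha)^{1/2}$. Then $\widehat{\mathbb M}(\alpha)=m(\alpha^T\Sigma\alpha_0)$ for a nonincreasing function $m$ on $[-1,1]$ that equals $V$ on $[-1,0]$. If $\Psi_0$ is not constant, then $m$ is strictly decreasing on $[0,1]$.*

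In this setting $\|\alpha-\alpha_0\|^2=2-2\alpha^T\Sigma\alpha_0$. Hence the points of a closed set $\mathcal S\subset\mathbb S^{d-1}$ that are nearest to $\alpha_0$ minimize $\widehat{\mathbb M}$ over $\mathcal S$. They are the only minimizers if $\Psi_0$ is not constant and $\alpha^T\Sigma\alpha_0>0$ for some $\alpha\in\mathcal S$.

## 3 Some examples

Step functions show what (4) does. Let $\alpha=a\alpha_0+b\beta$, where $a,b>0$ and $\alpha_0,\beta$ are linearly independent. If $\Psi_0=\mathbf 1_{[r,\infty)}$ and $\Psi=\mathbf 1_{[s,\infty)}$, then $\Phi=\mathbf 1_{[ar+bs,\infty)}$. The fit $\Psi(\beta^Tx)$ is wrong on a double wedge bounded by the hyperplanes $\{\alpha_0^Tx=r\}$ and $\{\beta^Tx=s\}$. The new fit rotates the second hyperplane about their intersection, which narrows the wedge. Formula (4) performs this rotation at all levels at once. For instance, if $\Psi_0$ and $\Psi$ are increasing bijections of $\mathbb R$, then $\Phi^{-1}=a\Psi_0^{-1}+b\Psi^{-1}$.

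Theorem 2.2 also applies when the law of $X$ is the empirical distribution of a sample, with or without ties. The finite-sample result of Balabdaoui et al. (2021, Lemma 5.2) is therefore a special case.

In contrast, convexity of the support cannot simply be dropped from Theorem 2.3. In the Euclidean plane, let $X$ be uniform on the union of the two unit discs centered at $\pm2\alpha_0$, and let $\Psi_0=\mathbf 1_{[0,\infty)}$. If $\alpha^T\alpha_0>1/2$, then $\alpha^TX$ and $\alpha_0^TX$ have the same sign. Thus $\widehat{\mathbb M}$ vanishes on a neighborhood of $\alpha_0$, although $V=1/4$.

## 4 Discussion

The monotonicity of $\widehat{\mathbb M}$ comes from an order property of monotone ridge functions, in which the law of $X$ plays no part. The quadratic form of the loss is not needed either. By (5), one may use any loss that does not increase when the prediction moves toward the true value, as we illustrate in Appendix A.

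Balabdaoui et al. (2021) raise the question of strictness as a step toward uniqueness of the minimizing index over a closed set $\mathcal S\subset\mathbb S^{d-1}$. Under the assumptions of Theorem 2.3, and provided that the minimum is less than $V$, each circular arc contains at most one minimizer. This minimizer must be the last point of $\mathcal S$ on the arc.

Different arcs may still carry different minimizers. Let $X$ be standard Gaussian, let $\Psi_0$ be bounded and not constant, and let $\mathcal S$ be the set of Euclidean unit vectors with at most $s_0$ nonzero coordinates, where $1\le s_0<d$. By Theorem 2.4 and the Cauchy–Schwarz inequality, the minimizers are obtained by keeping $s_0$ coordinates of $\alpha_0$ of largest absolute value and normalizing. If $a_1\ge\dots\ge a_d$ are the ordered absolute values of the coordinates of $\alpha_0$, the minimizing index is therefore unique if and only if $a_{s_0}>a_{s_0+1}$ or $a_{s_0+1}=0$. We do not have such a criterion for general covariates, and we have not addressed the convergence of the estimators.

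## 5 Proof of the main results

### 5.1 Proof of Theorem 2.1

We first check that, for all $z\in\mathbb R^d$,
$$
\alpha_0^Tz>0\ \text{ and }\ \beta^Tz>0\quad\Longrightarrow\quad\alpha^Tz>0. \tag{6}
$$
This is trivial if $\alpha=\alpha_0$. Otherwise $\alpha=\gamma(\theta)$ and $\beta=\gamma(\varphi)$ with $0<\theta<\varphi\le\pi$, and (3) gives
$$
\sin(\varphi)\,u(\theta)=\sin(\varphi-\theta)\,\alpha_0+\sin(\theta)\,u(\varphi).
$$
Both coefficients on the right are positive and $\sin\varphi\ge0$, so taking the scalar product with $z$ yields (6).

Now put $f(y)=\Psi_0(\alpha_0^Ty)$ and $g(y)=\Psi(\beta^Ty)$, and fix $x\in\mathbb R^d$. The choice $y=x$ in (4) gives the lower bound in (5). For the upper bound, let $\alpha^Ty\le\alpha^Tx$. By (6) with $z=y-x$, we have $\alpha_0^Ty\le\alpha_0^Tx$ or $\beta^Ty\le\beta^Tx$. Hence $f(y)\le f(x)$ or $g(y)\le g(x)$, and in both cases
$$
\min\{f(y),g(y)\}\le\max\{f(x),g(x)\}.
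$$
Taking the supremum over such $y$ proves (5).

Every real number has the form $\alpha^Tx$, so (5) shows that $\Phi$ is finite. It is nondecreasing because the set of admissible $y$ in (4) grows with $t$. $\square$

### 5.2 Proof of Theorem 2.2

Let $\Psi\in\mathcal M$ and define $\Phi$ by (4). By (5),
$$
\big|\Psi_0(\alpha_0^TX)-\Phi(\alpha^TX)\big|\le\big|\Psi_0(\alpha_0^TX)-\Psi(\beta^TX)\big|. \tag{7}
$$
Squaring and taking expectations gives
$$
\widehat{\mathbb M}(\alpha)\le\mathbb M(\alpha,\Phi)\le\mathbb M(\beta,\Psi), \tag{8}
$$
and the theorem follows by taking the infimum over $\Psi$. $\square$

### 5.3 Proof of Theorem 2.3

To study equality in (8), we need two lemmas. The first gives existence of minimizers. Like Theorem 2.2 of Balabdaoui et al. (2021), it rests on Helly's selection theorem: a uniformly bounded sequence in $\mathcal M$ has a subsequence that converges at every point of $\mathbb R$.

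**Lemma 5.1.** *Suppose that $|\Psi_0|\le c$ and that $\mathbb P(X\in H)=0$ for every affine hyperplane $H$. Then, for every nonempty closed $\mathcal S\subset\mathbb S^{d-1}$, the infimum of $\mathbb M$ over $\mathcal S\times\mathcal M$ is attained.*

*Proof.* Let $(\beta_n,\Psi_n)_{n\ge1}$ be a minimizing sequence. Truncating $\Psi_n$ at $\pm c$ does not increase $\mathbb M$, so we may assume $|\Psi_n|\le c$. Passing to a subsequence, we may also assume that $\beta_n\to\beta\in\mathcal S$ and that $\Psi_n\to\Psi\in\mathcal M$ pointwise. If $t_n\to t$, then for every $\epsilon>0$, monotonicity gives
$$
\Psi(t-\epsilon)\le\liminf_n\Psi_n(t_n)\le\limsup_n\Psi_n(t_n)\le\Psi(t+\epsilon).
$$
Almost surely, $\beta^TX$ avoids the countable set of discontinuities of $\Psi$, and then $\Psi_n(\beta_n^TX)\to\Psi(\beta^TX)$. By dominated convergence, $\mathbb M(\beta_n,\Psi_n)\to\mathbb M(\beta,\Psi)$. $\square$

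The second lemma is a variant of the identifiability result of Balabdaoui et al. (2019, Proposition 5.1).

**Lemma 5.2.** *Let $X$ be as in Theorem 2.3, let $\alpha\neq\beta$ belong to $\mathbb S^{d-1}$, and let $\Phi,\Psi\in\mathcal M$. If $\Phi(\alpha^TX)=\Psi(\beta^TX)$ almost surely, then $\Psi(\beta^TX)$ is almost surely constant.*

*Proof.* The support of $X$ is convex and lies in no hyperplane, so it is the closure of its nonempty convex interior $K$. The set $J=\{\beta^Tx:x\in K\}$ is an open interval. It contains $\beta^TX$ almost surely, because its endpoints have probability zero. It therefore suffices to show that $\Psi$ is locally constant on $J$.

The set $A=\{y:\Phi(\alpha^Ty)=\Psi(\beta^Ty)\}$ has probability one, so it is dense in $K$. Since $\alpha$ is not a positive multiple of $\beta$, there is a $z$ with $\alpha^Tz<0<\beta^Tz$. Fix $x\in K$, and take $\epsilon>0$ such that $x\pm\epsilon z\in K$. Points $y_\pm\in A$ close enough to $x\pm\epsilon z$ satisfy
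$$
\alpha^Ty_+<\alpha^Ty_-\qquad\text{and}\qquad\beta^Ty_-<\beta^Tx<\beta^Ty_+.
$$
Consequently,
$$
\Psi(\beta^Ty_+)=\Phi(\alpha^Ty_+)\le\Phi(\alpha^Ty_-)=\Psi(\beta^Ty_-).
$$
As $\Psi$ is nondecreasing, it is constant on the neighborhood $[\beta^Ty_-,\beta^Ty_+]$ of $\beta^Tx$. $\square$

We can now prove Theorem 2.3. Suppose that $\beta\prec\alpha$ and $\widehat{\mathbb M}(\alpha)=\widehat{\mathbb M}(\beta)$. Lemma 5.1 with $\mathcal S=\{\beta\}$ provides $\Psi\in\mathcal M$ with $\mathbb M(\beta,\Psi)=\widehat{\mathbb M}(\beta)$. The three terms in (8) are then finite and equal, so (7) is almost surely an equality. Together with (5), this forces $\Phi(\alpha^TX)=\Psi(\beta^TX)$ almost surely. By Lemma 5.2, $\Psi(\beta^TX)$ is almost surely constant, whence $\widehat{\mathbb M}(\beta)\ge V$. The inequality of Theorem 2.2 is therefore strict when $\widehat{\mathbb M}(\beta)<V$. $\square$

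### 5.4 Proof of Theorem 2.4

Let $\rho=\alpha^T\Sigma\alpha_0$, and let $W,Z$ be independent $\mathcal N(0,v^2)$ variables. The pair $(\alpha_0^TX,\alpha^TX)$ has the law of $(\rho W+\sqrt{1-\rho^2}\,Z,\,W)$. Hence, as observed by Balabdaoui et al. (2021), $\widehat{\mathbb M}(\alpha)$ is a function $m(\rho)$ of $\rho$ alone. Choose $e$ in (3) with $\|e\|=1$ and $e^T\Sigma\alpha_0=0$. Then $\rho=\cos\theta$ along the arc, and Theorem 2.2 shows that $m$ is nonincreasing.

Let $h(t)=\mathbb E[\Psi_0(\rho t+\sqrt{1-\rho^2}\,Z)]$. Conditioning on $W$ gives
$$
\mathbb M(\alpha,\Psi)=V-\mathrm{Var}(h(W))+\mathbb E\big[(h(W)-\Psi(W))^2\big].
$$
If $\rho=0$, then $h$ is constant and $m(0)=V$. Since $m$ is nonincreasing and $m\le V$, we get $m=V$ on $[-1,0]$.

If $\rho>0$, then $h\in\mathcal M$, so $m(\rho)=V-\mathrm{Var}(h(W))$. By dominated convergence, $h$ has the same limits at $\pm\infty$ as $\Psi_0$. If $\Psi_0$ is not constant, it follows that $m(\rho)<V$ for all $\rho>0$, and Theorem 2.3 shows that $m$ is strictly decreasing on $[0,1]$. $\square$

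## A The likelihood criterion

Let $I$ be an open interval. As in the exponential family setting of Balabdaoui et al. (2021), let $\ell:I\to\mathbb R$ and $B:\ell(I)\to\mathbb R$ be differentiable, with $\ell'>0$ and $B'=\ell^{-1}$. Write $\mathcal M_I$ for the set of functions in $\mathcal M$ with values in $I$. The population negative log-likelihood criterion is
$$
\mathbb N(\alpha,\Psi)=\mathbb E\big[L(\Psi_0(\alpha_0^TX),\Psi(\alpha^TX))\big],\qquad L(\mu_0,\mu)=B(\ell(\mu))-\mu_0\,\ell(\mu).
$$
Balabdaoui et al. (2021, Lemma A.5) obtain the monotonicity of its profile for Gaussian covariates by repeating their two-stage argument. Theorem 2.1 gives it for arbitrary covariates.

**Theorem A.1.** *Suppose that $\Psi_0\in\mathcal M_I$ and that $L(\Psi_0(\alpha_0^TX),\Psi_0(\alpha_0^TX))$ is integrable, as is the case when $\Psi_0$ takes its values in a compact subset of $I$. If $\beta\prec\alpha$, then*
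$$
\inf_{\Psi\in\mathcal M_I}\mathbb N(\alpha,\Psi)\le\inf_{\Psi\in\mathcal M_I}\mathbb N(\beta,\Psi).
$$

*Proof.* The derivative of $L(\mu_0,\cdot)$ at $\mu$ is $(\mu-\mu_0)\ell'(\mu)$, so this function decreases to the left of $\mu_0$ and increases to its right. In particular $L(\mu_0,\mu)\ge L(\mu_0,\mu_0)$, and $\mathbb N$ is well defined in $(-\infty,\infty]$. Given $\Psi\in\mathcal M_I$, define $\Phi$ by (4). By (5), we have $\Phi\in\mathcal M_I$ and
$$
L(\Psi_0(\alpha_0^TX),\Phi(\alpha^TX))\le L(\Psi_0(\alpha_0^TX),\Psi(\beta^TX)).
$$
Take expectations and then the infimum over $\Psi$. $\square$
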